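# Log-Determinant Bounds on Branch and Bound for Verifying ReLU Networks with Random Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Branch and bound (BaB) with neuron split constraints, as used by β-CROWN, proves properties that a single convex relaxation cannot. However, little is known about how many subdomains the best branching strategy needs on a given network. We bound this number in terms of $\mathcal I=\log\det(\mathbf I+Q/\lambda)$, where $Q$ is an explicit matrix built from the network and $\lambda$ is the scale of the margin. The weights are arbitrary, the $N$ hidden biases are independent with bounded densities, and our bounds hold with high probability.

At any depth, if the margin on the unit $\ell_2$ ball is at least $\gamma+\lambda(1-\|x\|^2)$ with $0<\gamma\le\lambda$, a new rule that splits neurons at nonzero thresholds needs $\exp O((1+\mathcal I)\log(2\lambda/\gamma)\log N)$ subdomains. For one hidden layer, every strategy based on the triangle relaxation needs $\exp(\Omega(\mathcal I)-1)$ subdomains, provided that the margin is $O(\lambda)$, the biases are spread over the neurons' ranges, and each neuron's influence is small. Under these conditions one determinant gives the optimal exponent up to logarithmic factors. A weaker lower bound holds at any depth when the last pre-activations are nearly affine.

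Finally, on a simple random network our rule needs $N^{O(\log N)}$ subdomains, while every such strategy that splits ReLUs only at zero needs $2^{\Omega(\sqrt N)}$.

## 1 Introduction

A neural network verifier must prove that a margin $f(x)$ is positive on a set of inputs. Bound propagation methods such as CROWN [2] do this by relaxing each ReLU, and their accuracy is limited by the convex relaxation barrier [7]. Branch and bound [3] passes the barrier by dividing the input set into subdomains and relaxing each one separately.

Wang et al. [1] showed that the split constraints created by BaB can be enforced inside bound propagation. Their verifier, β-CROWN, processes very many subdomains with a cheap relaxation, and it outperformed much tighter relaxations in their experiments. They also observed that BaB remains limited to fairly small models. Much effort has gone into choosing better splits [3, 5, 6]. This raises a basic question: *for a given network, how many subdomains does the best possible strategy need?*

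We study this question with arbitrary weights and random biases. For one hidden layer, the relevant object is the *gap matrix*
$$Q=\sum_{j:\,a_j<0}|a_j|\,\phi_j\,w_jw_j^\top .$$
Here $w_j$ and $a_j$ are the input and output weights of neuron $j$, and $\phi_j$ is the density of its bias. The trace of $Q$ is twice the expected relaxation error at the center of the ball, before any split. We show that the cost of branching depends on the whole spectrum, through $\log\det(\mathbf I+Q/\lambda)$.

Our upper bound (Theorem 3.1) holds at any depth, under a lower bound on the margin. It uses only per-neuron split constraints, but places them around a least-squares prediction of each pre-activation. Our main lower bound (Theorem 3.2) holds for one hidden layer with spread biases, bounded margin and no dominant neuron. It applies to every cover by verified subdomains, so it includes input splits, learned heuristics, learned clauses and exact intermediate bounds. When both theorems apply, their exponents agree up to logarithmic factors (Corollary 3.4).

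Two further results concern the limits of current verifiers. First, BaB has a barrier of its own. Suppose the last hidden layer has spread biases, no dominant neuron, high effective rank and nearly affine pre-activations. Then $T$ subdomains can overcome a relaxation error in that layer of only $O(\log T)$ times the largest margin (Theorem 3.3). Second, the standard choice of splitting a ReLU at zero can cost $2^{\Omega(\sqrt N)}$ subdomains where other thresholds need only quasi-polynomially many (Theorem 4.1).

## 2 Background

### 2.1 The verification problem and its relaxation

We write $\|\cdot\|$ for the Euclidean or operator norm, $B$ for the unit ball of $\mathbb R^d$, and $\log$ for the natural logarithm. After translation and scaling, the input set is a compact convex set $\mathcal C\subseteq B$. An $\ell_\infty$ ball becomes the cube $[-d^{-1/2},d^{-1/2}]^d$.

The network has $N\ge3$ neurons in topological order:
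$$z_j=w_j^\top x+\sum_{i<j}W_{ji}h_i+b_j,\qquad h_j=\mathrm{ReLU}(z_j),\qquad F(x,h)=\Phi(x)+a^\top h .\tag{1}$$
The margin is $f(x)=F(x,h(x))$, and the goal is to prove $f>0$ on $\mathcal C$. We assume that every neuron is connected to the input by nonzero weights.

The function $\Phi$ is fixed. It is an affine function plus a positive combination of further first-layer ReLUs, which a relaxation handles exactly. Thus every network with **one hidden layer** can be written with $W=0$ and all $a_j<0$.

Given intermediate bounds $l_j\le z_j\le u_j$, the *triangle relaxation* replaces $h_j=\mathrm{ReLU}(z_j)$ by
$$\mathrm{ReLU}(z_j)\le h_j\le U_j(z_j),$$
where $U_j$ is the chord of ReLU over $[l_j,u_j]$.

### 2.2 Branch and bound and split constraints

A *subdomain* is the set of inputs in $\mathcal C$ that satisfy finitely many affine inequalities in $x$ and $z$. Its relaxation minimizes $F$ subject to $x\in\mathcal C$, these inequalities, and the triangle relaxations. Any intermediate bounds valid on the subdomain may be used, including the exact ones. The subdomain is *verified* if the relaxation is infeasible or has a positive minimum.

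A *per-neuron split* adds $z_j\ge\theta$ or $z_j\le\theta$. For $\theta=0$, the resulting relaxation is the problem that β-CROWN solves in the dual [1]. A nonzero $\theta$ changes only the constant that accompanies the multiplier.

Let $T^*$ be the smallest number of verified subdomains that cover $\mathcal C$, with $T^*=\infty$ if there is no such cover. Every successful BaB tree has at least $T^*$ leaves. A verifier that combines verified subdomains by propositional clause learning also needs at least $T^*$ of them.

### 2.3 Random biases and the gap matrix

All weights are fixed, and $b_1,\dots,b_N$ are independent and have densities. Given numbers $\phi_j>0$, we call the biases

- **bounded** if the density of $b_j$ is at most $\phi_j$ everywhere;
- **spread** if the density of $b_j$ is at least $\phi_j$ on $[-\|w_j\|,\|w_j\|]$.

For example, a uniform bias on $[-\sigma_j,\sigma_j]$ with $\sigma_j\ge\|w_j\|$ is both, with $\phi_j=1/(2\sigma_j)$.

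With entrywise absolute values, put
$$A=(\mathbf I-|W|^\top)^{-1}|a|,\qquad R=(\mathbf I-10|W|)^{-1},\qquad r_j=\sum_iR_{ji}\|w_i\| .$$
Both inverses are nonnegative because $W$ is strictly lower triangular. We define
$$Q=\sum_jA_j\phi_jr_j\sum_{i:\,w_i\ne0}R_{ji}\frac{w_iw_i^\top}{\|w_i\|},\qquad \mathcal I(G)=\log\det(\mathbf I+Q/G).\tag{2}$$
For one hidden layer, $Q=\sum_j|a_j|\phi_jw_jw_j^\top$. Comparing eigenvalues one at a time gives
$$\mathcal I(G/s)\le s\,\mathcal I(G)\quad(s\ge1),\qquad \operatorname{tr}\big(Q(G\mathbf I+Q)^{-1}\big)\le\mathcal I(G).\tag{3}$$

## 3 Log-Determinant Bounds for Branch and Bound

We first describe the branching rule and bound its tree size. We then give lower bounds for all strategies and combine the two directions. Below, $c$ and $C_0$ are positive absolute constants.

### 3.1 Predictive splitting

Suppose a subdomain confines $z_j$ to an interval of length $t$ that was chosen without looking at $b_j$. The neuron is then unstable with probability at most $\phi_jt$, and its relaxation error is at most $t$. Narrow intervals therefore reduce the expected error quadratically.

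Narrowing all $N$ neurons might seem to need exponentially many subdomains. However, each pre-activation is nearly a linear measurement of the same input, so it can be predicted from earlier measurements. A path on which many predictions fail has contradictory split constraints. The number of possible failures is controlled by a log-determinant.

Fix $0<\gamma\le\lambda$ and set
$$G=\lambda/700,\qquad k=1+\mathcal I(G),\qquad L=1+\lfloor\log_4(\lambda/\gamma)\rfloor,\qquad D=2kL\log(e^3N),$$
$$V_0=(\mathbf I+Q/G)^{-1},\qquad \Sigma=V_0/k,\qquad t_j=\sum_iR_{ji}\|\Sigma^{1/2}w_i\| .$$

Each node stores a convex set $P$ of pairs $(x,h)$, on which $z_j$ denotes the affine expression in (1). Each neuron is either *open* or *closed* with a slope $s_j\in\{0,1\}$. At the root, all neurons are open and $P=\{(x,h):x\in\mathcal C,\ F(x,h)\le0\}$. A node with $P=\emptyset$ is a leaf. The current statuses define affine functions
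$$\tilde z_j(x)=w_j^\top x+b_j+\sum_{i<j,\ i\text{ closed}}W_{ji}s_i\tilde z_i(x).$$

**Algorithm 1 (predictive splitting).** On every branch, run rounds $\ell=0,\dots,L-1$ with $\tau=2^{-\ell}$. At the start of a round, let $p$ be the input of least norm that occurs in $P$, and let $q(\xi)=\xi^\top V_0\xi$. Then process the open neurons $j$ in increasing order:

1. **Predict.** Put $\zeta_j=(z_j-\tilde z_j(p))/(\tau t_j)$, $\ g_j=\Sigma^{1/2}\nabla\tilde z_j/t_j$, and $m=g_j^\top\arg\min q$.
2. **Split.** Child $0$ adds $|\zeta_j-m|\le5/2$ to $P$. For each integer $n$ with $|n|\ge3$, child $n$ adds $|\zeta_j-m-n|\le1/2$ to $P$ and adds $(g_j^\top\xi-m-n)^2$ to $q$. The empty children are merged into two half-line leaves.
3. **Relax.** In each remaining child, test whether $0$ is interior to the new interval for $z_j$.
   - If it is not, close $j$ and add $h_j=z_j$ or $h_j=0$ according to the sign.
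   - If it is and $A_jt_j>5\tau G/D$, split at $z_j=0$ and close $j$ in both children.
   - Otherwise leave $j$ open and add $0\le h_j\le5\tau t_j$.

After the last round, split any remaining open neurons at zero. A nonempty $P$ with all neurons closed contains a counterexample.

Every split is a per-neuron split. When the split thresholds are used as intermediate bounds, the triangle relaxation implies all constraints of $P$ except $F\le0$. Hence a leaf with $P=\emptyset$ is verified, and the algorithm is sound and complete for every value of the biases. Its work per node consists of matrix operations and a constant number of convex programs.

**Theorem 3.1 (Upper bound at any depth).** *Let the biases be bounded, and fix $0<\gamma\le\lambda$. With probability at least $1-N^{-2}$, the following holds. If*
$$f(x)\ge\gamma+\lambda(1-\|x\|^2)\quad\text{for all }x\in\mathcal C,\tag{4}$$
*then Algorithm 1 verifies $f$ with $T$ leaves, where*
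$$\log T\le C_0\,\big(1+\mathcal I(\lambda)\big)\,\log(2\lambda/\gamma)\,\log N .$$

The proof is in Appendix A. If $f\ge M>0$ on $\mathcal C$, then (4) holds with $\gamma=\lambda=M/2$, and one round suffices. Condition (4) also allows the margin to nearly vanish on the unit sph. The price for this is only a logarithm in the exponent.

### 3.2 Lower bounds for every branching strategy

A strategy may inspect the biases and choose subdomains that avoid the kinks. The next theorem shows that this cannot reduce the exponent by much.

**Theorem 3.2 (Lower bound for one hidden layer).** *Consider one hidden layer with spread biases. Fix $G>0$ such that*
$$|a_j|\,\|w_j\|\le\frac{G}{\mathcal I(G)+\log^2N}\quad\text{for all }j.\tag{5}$$

*(a) Let $\mathcal C=B$. With probability at least $1-1/N$, if $f\le G$ on $\mathcal C$ then*
$$\log T^*\ge c\,\mathcal I(G)-1 .$$

*(b) Let $d\ge3$, and let $\mathcal C$ be the cube $[-d^{-1/2},d^{-1/2}]^d$ in an independent, uniformly random orientation. With probability at least $1-1/N-4/d^2$, if $f\le G$ on $\mathcal C$ then*
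$$\log T^*\ge\frac{c\,\mathcal I(G)}{6\log d}-2 .$$

Part (b) covers the usual $\ell_\infty$ threat model when the first-layer weight matrix has a rotation-invariant law.

Two obstructions make up the determinant. Eigenvalues much larger than $G$ give many inputs, no two of which can share a verified subdomain. The other eigenvalues give inputs that each flip a few neurons. A subdomain containing many of these has many unstable neurons, and its relaxation can use all their errors at once. This second obstruction does not need convex subdomains, so it extends to deep networks.

**Theorem 3.3 (A barrier at any depth).** *Take any ReLU network on $\mathcal C=B$, and $N\ge3$ of its neurons that feed only the output, with weights $a_j<0$. Fix all parameters except the biases of these neurons. Fix vectors $v_j$, and suppose that the values $z_j(0)$ are independent, with densities at least $\phi_j$ on $[-\|v_j\|,\|v_j\|]$. Put $Q'=\sum_j|a_j|\phi_jv_jv_j^\top\neq0$. Let $G,K>0$ satisfy, for all $j$,*
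$$K\le\frac{\operatorname{tr}Q'}{\max(G,\|Q'\|)},\qquad \sup_{x\in B}|z_j(x)-z_j(0)-v_j^\top x|\le\frac{\|v_j\|}{\sqrt K},\qquad |a_j|\,\|v_j\|\le\frac G{K+\log^2N}.$$
*With probability at least $1-1/N$, if $f\le G$ on $B$ then $\log T^*\ge10^{-6}K-1$. The bound remains valid if intermediate bounds may be tightened repeatedly over the relaxation together with the constraint $F\le0$.*

Both theorems are proved in Appendix B.

### 3.3 The optimal number of subdomains

**Corollary 3.4.** *Consider one hidden layer on $\mathcal C=B$, with biases that are both bounded and spread. Fix $0<\gamma\le\lambda$ such that (5) holds for $G=10\lambda$. With probability at least $1-2/N$, if*
$$\gamma+\lambda(1-\|x\|^2)\le f(x)\le10\lambda\quad\text{on }B,$$
*then*
$$\frac c{10}\,\mathcal I(\lambda)-1\ \le\ \log T^*\ \le\ C_0\big(1+\mathcal I(\lambda)\big)\log(2\lambda/\gamma)\log N .$$

This follows from Theorems 3.1 and 3.2(a) and from (3). No assumption is made on the rank or coherence of the weights. The margin condition holds, with suitable $\gamma$ and $\lambda=f(0)/4$, for every affine function that is positive on $B$, however small its minimum.

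Suppose that $Q$ has $r$ equal nonzero eigenvalues and trace $H$. Then
$$\mathcal I(\lambda)=r\log\Big(1+\frac H{r\lambda}\Big).$$
At fixed rank, the exponent grows logarithmically with the ratio of relaxation error to margin. When $r\ge H/\lambda$, it grows linearly.

For a concrete instance, let $f(x)=N/4+6\lambda-\sum_j\mathrm{ReLU}(x_j+b_j)$, with $b_j$ uniform on $[-1,1]$ and $\sqrt{N\log N}\le\lambda\le N$. Hoeffding's inequality and the Lipschitz bound $\sqrt N$ give $4\lambda\le f\le8\lambda$ with high probability. The corollary then places $\log T^*$ between $\Omega(N/\lambda)-1$ and $O((N/\lambda)\log N)$.

## 4 Comparison to Splitting at Zero

We now compare three forms of BaB on one network. On the unit ball of $\mathbb R^{N+1}$, let
$$f(x)=\frac1N+1-x_0-\frac1N\sum_{j=1}^N\mathrm{ReLU}(x_j-\theta_j),\tag{6}$$
where the $\theta_j$ are independent and uniform on $[1/N,1]$.

**Theorem 4.1.** *The function (6) is positive on $B$. With probability $1-o(1)$ as $N\to\infty$, the following hold.*

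1. *If splits at zero only linearize the split neuron, and the split constraints are otherwise ignored, every verifying tree has at least $2^{N/5}$ leaves.*
2. *Every cover by verified subdomains that are defined by splits at zero has size $2^{\Omega(\sqrt N)}$, even with exact intermediate bounds.*
3. *Algorithm 1, with $\lambda=1/2$ and $\gamma=1/N$, uses $N^{O(\log N)}$ leaves.*

The first item describes the bounding step of Fast-and-Complete [4] without its LP fallback. The second includes β-CROWN with any branching heuristic and fully optimized parameters. The proof is in Appendix C.

## 5 Related Work

Exact verification is NP-hard [8]. Soltanalian [13] showed that parameter noise does not give a general smoothed polynomial-time verifier unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This is consistent with our results, since $\mathcal I$ can be large. Bounded-density models come from smoothed analysis [15]. Hanin and Rolnick [14] used random biases to bound the density of activation regions, with the bound $2^N$ when $d\ge N$.

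Salman et al. [7] identified the barrier for a single relaxation. Anderson et al. [11] chose partitions that minimize a worst-case bound on relaxation error. Mao et al. [12] compared the partitions needed by single-neuron and multi-neuron relaxations. These are the closest theoretical works known to us, and they do not characterize the optimal number of subdomains by a spectrum. Nonzero branching points were introduced for general nonlinearities in GenBaB [10]. Bound tightening with output constraints appears in [9].

Tree sizes in integer programming have been studied through abstract models [16] and through lower bounds for particular families [17, 18]. The role of second-order bounds near a minimizer is classical in low-dimensional global optimization [19].

Our proofs use several known ideas. The least-squares and determinant identities in Lemma A.2 underlie the second-order perceptron [20]. Encoding a path by its prediction mistakes comes from online learning and from covering bounds for linear classes [21, 22]. The packing of an ellipsoid in Appendix B.2 is the standard volume argument.

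## 6 Conclusion

For one hidden layer with random biases, under the conditions of Corollary 3.4, the determinant of $\mathbf I+Q/\lambda$ gives the optimal exponent of BaB up to logarithmic factors. Per-neuron split constraints suffice to reach this exponent, provided that they may be placed away from zero.

**Limitations.** Our upper and lower bounds do not match for deep networks. There, $Q$ uses absolute weights and can grow exponentially with depth, while Theorem 3.3 sees only the last hidden layer. The lower bounds concern the triangle relaxation, so they do not cover multi-neuron cuts or semidefinite relaxations. Only Theorem 3.3 covers tightening with the output constraint. The biases of a trained network need not follow our model. The constants are large, and we report no experiments.

## References

[1] S. Wang, H. Zhang, K. Xu, X. Lin, S. Jana, C.-J. Hsieh, J. Z. Kolter. Beta-CROWN: Efficient bound propagation with per-neuron split constraints for neural network robustness verification. NeurIPS 2021.

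[2] H. Zhang, T.-W. Weng, P.-Y. Chen, C.-J. Hsieh, L. Daniel. Efficient neural network robustness certification with general activation functions. NeurIPS 2018.

[3] R. Bunel et al. Branch and bound for piecewise linear neural network verification. JMLR, 2020.

[4] K. Xu et al. Fast and complete: Enabling complete neural network verification with rapid and massively parallel incomplete verifiers. ICLR 2021.

[5] A. De Palma et al. Improved branch and bound for neural network verification via Lagrangian decomposition. arXiv:2104.06718.

[6] J. Lu, M. P. Kumar. Neural network branching for neural network verification. ICLR 2020.

[7] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. NeurIPS 2019.

[8] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. CAV 2017.

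[9] S. Kotha, C. Brix, J. Z. Kolter, K. Dvijotham, H. Zhang. Provably bounding neural network preimages. NeurIPS 2023.

[10] Z. Shi et al. Neural network verification with branch-and-bound for general nonlinearities. TACAS 2025.

[11] B. G. Anderson, Z. Ma, J. Li, S. Sojoudi. Towards optimal branching of linear and semidefinite relaxations for neural network robustness certification. arXiv:2101.09306.

[12] Y. Mao, Y. Zhang, M. Vechev. Expressiveness of multi-neuron convex relaxations in neural network certification. arXiv:2410.06816.

[13] M. Soltanalian. Random parameter noise does not make exact ReLU verification easy. arXiv:2607.14375.

[14] B. Hanin, D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. NeurIPS 2019.

[15] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.

[16] P. Le Bodic, G. Nemhauser. An abstract model for branching and its application to mixed integer programming. Math. Program., 2017.

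[17] S. Dey, Y. Dubey, M. Molinaro. Lower bounds on the size of general branch-and-bound trees. Math. Program., 2023.

[18] H. Cheng, A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249.

[19] K. Du, R. B. Kearfott. The cluster problem in multivariate global optimization. J. Global Optim., 1994.

[20] N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. SIAM J. Comput., 2005.

[21] S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT 2009.

[22] T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

[23] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Proof of the Upper Bound

### A.1 Deterministic estimates

By Cauchy–Schwarz,
$$t_j^2\le r_j\sum_{i:\,w_i\neq0}R_{ji}\frac{w_i^\top\Sigma w_i}{\|w_i\|}.$$
Together with (2) and (3), this gives
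$$\sum_jA_j\phi_jt_j^2\le\operatorname{tr}(Q\Sigma)\le G .\tag{7}$$
The definition of $R$ also gives
$$t_j=\|\Sigma^{1/2}w_j\|+10\sum_{i<j}|W_{ji}|t_i>0 .\tag{8}$$

**Lemma A.1.** *When neuron $j$ is processed at scale $\tau$, we have $\|g_j\|\le1$, and $|z_j-\tilde z_j(x)|\le\tau t_j/2$ on $P$. At the end of the round, every $(x,h)\in P$ satisfies*
$$f(x)\le5\tau\sum_{i\text{ open}}A_it_i .$$

*Proof.* Induction with (8) gives $\|\Sigma^{1/2}\nabla\tilde z_i\|\le t_i$ for all $i$, so $\|g_j\|\le1$.

We prove the second bound for all indices up to $j$ by induction. An earlier open neuron $i$ has already been processed in this round, so $|h_i|\le5\tau t_i$. An earlier closed neuron has $|h_i-s_i\tilde z_i(x)|\le\tau t_i/2$ by the induction hypothesis. Hence
$$|z_j-\tilde z_j(x)|\le5\tau\sum_{i<j}|W_{ji}|t_i\le\tau t_j/2 .$$

At the end of the round, let $\varepsilon_i=|h_i-\mathrm{ReLU}(z_i)|$. This is zero for closed neurons. For open neurons it is at most $5\tau t_i$, since both terms lie in $[0,5\tau t_i]$. Because ReLU is 1-Lipschitz,
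$$|h-h(x)|\le\varepsilon+|W|\,|h-h(x)|$$
entrywise. Thus $f(x)\le F(x,h)+A^\top\varepsilon\le A^\top\varepsilon$. ∎

**Lemma A.2.** *Suppose that $\|x-p\|\le\tau$ on $P$ at the start of a round. Let $n_1,\dots,n_M$ be the nonzero child indices taken in this round on a path to a nonempty node. Then $\prod_i|n_i|\le e^{2k}$.*

*Proof.* Take $(x,h)$ in that node and put $\xi=\Sigma^{-1/2}(x-p)/\tau$. Then $\xi^\top V_0\xi\le k$. Lemma A.1 gives $|\zeta_j-g_j^\top\xi|\le1/2$ at each split, so each term added to $q$ is at most $1$ at $\xi$. Therefore $\min q\le k+M$.

Let $V$ be the matrix of the quadratic part of $q$. At the $i$-th update, with vector $g$, put $\rho_i=1+g^\top V^{-1}g$ for the current $V$. Completing the square shows that $\min q$ increases by $n_i^2/\rho_i$. Also, $\det V$ is multiplied by $\rho_i$.

Since $V_0\preceq\mathbf I$ and $\|g\|\le1$, the final matrix has $\log\det V\le M$. Moreover, $\log\det V_0=-\mathcal I(G)\ge-k$. Adding the two estimates gives
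$$\sum_{i=1}^M\big(n_i^2/\rho_i+\log\rho_i\big)\le2k+2M .$$
Each summand is at least $1+2\log|n_i|$, which is its minimum over $\rho_i>0$. This is at least $2+\log|n_i|$, because $|n_i|\ge3$. The claim follows. ∎

The *label* of a node lists the child index taken in Step 2 for every round and neuron. We use $0$ for steps that were skipped or not yet reached. A label is *admissible* if, in each round, the absolute values of its nonzero entries have product at most $e^{2k}$.

An admissible round has at most $2k$ nonzero entries. Give each nonzero entry $n$ the weight $1/(Nn^2)$ and each zero entry the weight $1$. The product of the weights in an admissible round is then at least $e^{-4k}N^{-2k}$. So the number of admissible choices for one round is at most
$$e^{4k}N^{2k}\Big(1+\frac1N\sum_{|n|\ge3}n^{-2}\Big)^N\le(e^3N)^{2k}.$$
Thus there are at most $e^D$ admissible labels.

### A.2 Counting nodes under random biases

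Call neuron $i$ *heavy* at scale $\tau$ if $A_it_i>5\tau G/D$. During the $L$ rounds, a neuron can be split at zero in Step 3 only in the first round in which it is heavy. That round does not depend on the biases.

Let $\alpha_i=5\tau\phi_it_i$ at that round, and let $\alpha_i=0$ if there is no such round. Then $\alpha_i\le DA_i\phi_it_i^2/G$, so (7) gives $\sum_i\alpha_i\le D$.

A *stage* $(\ell,j)$ is the moment when neurons $1,\dots,j$ have been handled in round $\ell$. For a nonempty node $\nu$ at that stage, let $S(\nu)$ be the neurons split at zero in Step 3 so far. Let $O(\nu)$ be the open neurons among $1,\dots,j$. Given the biases and the stage, a node is determined by its label, the set $S(\nu)$, and the sides taken at those splits.

**Lemma A.3.** *Fix a stage with scale $\tau$, a label, disjoint sets $S$ and $O$, and a side for each member of $S$. The probability that there is a nonempty node $\nu$ with these data, with $S(\nu)=S$ and $O(\nu)\supseteq O$, is at most*
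$$\prod_{i\in S}\alpha_i\ \prod_{i\in O}5\tau\phi_it_i .$$

*Proof.* While neuron $i$ is open, the path uses $b_i$ only in the test of Step 3. Indeed, $b_i$ cancels in $\zeta_i$. It does not occur in the constraint $0\le h_i\le5\tau t_i$, or in any $\tilde z_j$ with $j\ne i$. In particular, it does not otherwise affect $P$, $p$ or $q$.

Condition on the biases outside $S\cup O$. Simulate the prescribed path, answering "interior" to every test on a member of $S\cup O$ without reading its bias. The simulation reads $b_i$ for $i\in S$ only when $i$ is split at zero. It never reads $b_i$ for $i\in O$.

For $i\in S\cup O$, let $J_i$ be the set of values of $b_i$ for which its last simulated answer is correct. Put $J_i=\emptyset$ if the simulation cannot reach that test. Then $J_i$ is an interval of length at most $5\tau't_i$, where $\tau'$ is the scale of the test. It depends only on the biases of members of $S$ that were split earlier.

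If the required node exists, the simulation reproduces its path, so $b_i\in J_i$ for all $i\in S\cup O$. Integrating these biases in reverse order of their last tests proves the bound. ∎

**Proof of Theorem 3.1.** At a stage with scale $\tau$, put
$$\chi_i=\frac{DA_it_i}{5\tau G},\qquad X(\nu)=\sum_{i\in O(\nu)}\chi_i .$$
Members of $O(\nu)$ are not heavy, so they have $\chi_i\le1$ and $e^{\chi_i}\le1+2\chi_i$. Hence
$$e^{X(\nu)}\le\sum_{O\subseteq O(\nu)}\prod_{i\in O}2\chi_i .$$
By (7), $\sum_i5\tau\phi_it_i\chi_i\le D$. Summing over the nonempty nodes with admissible labels at one stage, Lemma A.3 gives
$$\mathbb E\sum_\nu e^{X(\nu)}\le e^D\prod_i(1+2\alpha_i)\prod_i(1+10\tau\phi_it_i\chi_i)\le e^{5D}.$$

There are $LN\le e^D$ stages. By Markov's inequality, with probability at least $1-e^{-D}\ge1-N^{-2}$, the sum over all stages is at most $e^{7D}$. On this event there are at most $e^{7D}$ such nodes, and each has $X(\nu)\le7D$.

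Assume this event and (4). We show by induction that the hypothesis of Lemma A.2 holds at the start of every round. The inputs occurring in $P$ form a compact convex set with least-norm point $p$, so
$$\|x-p\|^2\le\|x\|^2-\|p\|^2\le1-\|p\|^2 .\tag{9}$$
This proves the hypothesis for $\tau=1$.

If the hypothesis holds up to the current round, all nonempty nodes in this round have admissible labels. At the end of the round, Lemma A.1 and (4) give
$$\gamma+\lambda(1-\|x\|^2)\le f(x)\le\frac{25\tau^2G}{D}X(\nu)\le175\tau^2G=\frac{\lambda\tau^2}4\tag{10}$$
on $P$. Thus the next least-norm point has $1-\|p\|^2\le\tau^2/4$, and (9) proves the hypothesis at scale $\tau/2$.

In the last round $\lambda\tau^2/4<\gamma$, so (10) forces every $P$ to be empty. By Lemma A.2, each application of Steps 2 and 3 creates at most $4e^{2k}+4\le e^D$ children. Hence $T\le e^{9D}$. Finally, (3) gives $k\le700(1+\mathcal I(\lambda))$, and the theorem follows. ∎

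## B Proofs of the Lower Bounds

We use two forms of the Chernoff bound [23].

- If $Y$ is a sum of independent variables in $[0,b]$, then $\Pr[Y\le\mathbb EY/2]\le e^{-\mathbb EY/(8b)}$.
- If $Y$ is a sum of independent positive semidefinite $n\times n$ matrices of norm at most $b$, then $\Pr[\|Y\|\ge s]\le n2^{-s/b}$ for every $s\ge6\|\mathbb EY\|$.

Consider neurons that feed only the output, with $a_j<0$. For nonempty $X\subseteq B$, let $U_j^X$ be the chord of ReLU over $[\inf_Xz_j,\sup_Xz_j]$. For $x\in X$, define
$$\operatorname{err}_X(x)=\sum_j|a_j|\big(U_j^X(z_j(x))-\mathrm{ReLU}(z_j(x))\big).$$
Every term is nonnegative and can only increase when $X$ grows.

Let $X$ be a subdomain. Start from the true activations at $x\in X$ and raise each of these $h_j$ to $U_j^X(z_j(x))$. No pre-activation changes, so the resulting point is feasible for the relaxation. Its objective is $f(x)-\operatorname{err}_X(x)$. Therefore
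$$X\text{ verified and }f\le G\text{ on }X\quad\Longrightarrow\quad\operatorname{err}_X\le G\text{ on }X.\tag{11}$$

### B.1 Many small eigenvalues

**Lemma B.1.** *Under the hypotheses of Theorem 3.3, with probability at least $1-1/N$ there is a finitely supported probability measure $\mu$ on $B$ with the following property. Every $X\subseteq B$ with $\mu(X)>\exp(1-10^{-6}K)$ has a nonempty subset $X'$ on which $\operatorname{err}_{X'}>G$.*

*Proof.* We may assume $K\ge10^6$, since otherwise the statement is vacuous. Discard neurons with $v_j=0$. Put
$$t=20/\sqrt K,\qquad \delta_j=t\|v_j\|,\qquad \bar v_j=v_j/\|v_j\|,\qquad G'=\operatorname{tr}Q'/K\ge G .$$

*Neurons whose kinks are near the center.* Choose an event $E_j\subseteq\{|z_j(0)|\le\delta_j/8\}$, depending only on $z_j(0)$, with probability exactly $\phi_j\delta_j/4$. Let
$$\omega_j=|a_j|\delta_j\mathbf 1_{E_j},\qquad \Omega=\sum_j\omega_j,\qquad Y=\sum_j\omega_j\bar v_j\bar v_j^\top .$$
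Then $\mathbb EY=t^2Q'/4$. Hence $\mathbb E\Omega=100G'$ and $\|\mathbb EY\|\le100G'/K$. Also,
$$\omega_j\le\frac{tG}{K+\log^2N}\le\frac{10G'}{K\log N}.$$
Apply the Chernoff bounds in the span of the $v_j$, which has dimension at most $N$. With probability at least $1-1/N$, we have $\Omega\ge50G'$ and $\|Y\|\le600G'/K$. Fix such biases. The distribution $\pi_j=\omega_j/\Omega$ then satisfies
$$\Big\|\sum_j\pi_j\bar v_j\bar v_j^\top\Big\|\le12/K .\tag{12}$$
For $j$ in its support and $x\in B$, we have $|z_j(x)-v_j^\top x|\le\delta_j/8+\delta_j/20\le\delta_j/4$.

*The measure.* Let $n=\lfloor K/10^5\rfloor$. Draw $j_1,\dots,j_n$ from $\pi$ and uniform signs $\sigma_1,\dots,\sigma_n$, all independently. Set
$$x=2t\sum_{i=1}^n\sigma_i\bar v_{j_i}.$$
Call the sample *good* if the following three conditions hold:

1. $x\in B$.
2. $\sigma_iz_{j_i}(x)\ge\delta_{j_i}$ for at least $0.9n$ indices $i$.
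3. $|z_j(x)|\le\delta_j/2$ for a set of neurons of $\pi$-mass at least $0.9$.

We have $\mathbb E\|x\|^2=4t^2n\le0.016$. Consider the two sums
$$\sum_{i'\ne i}\sigma_{i'}\bar v_{j_i}^\top\bar v_{j_{i'}}\qquad\text{and}\qquad\sum_{i'}\sigma_{i'}\bar v_j^\top\bar v_{j_{i'}},$$
where $j$ is a fresh draw from $\pi$. By (12), each has second moment at most $12n/K$. So each exceeds $1/8$ in absolute value with probability less than $0.01$.

For $x\in B$, a bound of $1/8$ on the first sum gives the inequality in condition 2 for $i$. The same bound on the second sum gives the inequality in condition 3 for $j$. By Markov's inequality, the sample is good with probability at least $1-0.016-0.1-0.1>1/2$. Let $\mu$ be the law of $x$ conditioned on a good sample.

*Sets of large measure.* Given $X$ of positive measure, put $X'=X\cap\operatorname{supp}\mu$. Say that $X'$ *reaches* $(j,\sigma)$ if $\sigma z_j(x)\ge\delta_j$ for some $x\in X'$. Let $J$ be the set of neurons reached with both signs.

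If $\pi(J)\le0.2$, a random pair $(j_i,\sigma_i)$ is reached with probability at most $0.6$. A good sample with $x\in X$ has at least $0.9n$ reached pairs. Hoeffding's inequality gives
$$\mu(X)\le2e^{-0.18n}\le\exp(1-10^{-6}K).$$

Now suppose $\pi(J)>0.2$. For $j\in J$ and $|z|\le\delta_j$, we have $U_j^{X'}(z)-\mathrm{ReLU}(z)\ge(\delta_j-|z|)/2$. Condition 3 then gives, for every $x\in X'$,
$$\operatorname{err}_{X'}(x)\ge(\pi(J)-0.1)\,\Omega/4>G .\qquad∎$$

**Proof of Theorem 3.3.** By (11) and Lemma B.1, every verified subdomain has measure at most $\exp(1-10^{-6}K)$. This gives the bound on $T^*$.

For the statement about tightening, take a subdomain of larger measure and its subset $X'$. For each $x\in X'$, raise the selected activations to $U_j^{X'}(z_j(x))$. These points have $F<0$ and the true pre-activations. They are feasible whenever all intermediate bounds contain the ranges attained on $X'$. A tightening step retains these points, so its new bounds still contain those ranges. By induction, the subdomain is never verified. ∎

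### B.2 The full determinant

**Lemma B.2.** *Under the hypotheses of Theorem 3.2, with probability at least $1-1/N$ there is a finitely supported probability measure $\mu$ on $B$, depending only on the network and $G$, such that*
$$\mu(X)\le e^{1-c\,\mathcal I(G)}$$
*for every convex $X\subseteq B$ on which $\operatorname{err}_X\le G$.*

*Proof.* Write $\mathcal I=\mathcal I(G)$ and take $c=10^{-6}2^{-12}$. We may assume $\mathcal I\ge1$. Call an eigenvalue $\Lambda_i$ of $Q$ *large* if $\Lambda_i>2^{11}G$, and *small* otherwise. One of the two groups contributes at least half of $\mathcal I=\sum_i\log(1+\Lambda_i/G)$.

*Small eigenvalues contribute at least half.* Let $E$ be the span of their eigenvectors, and let $v_j$ be the projection of $w_j$ onto $E$. On $B\cap E$ we have $z_j(x)=v_j^\top x+b_j$ exactly. The matrix $Q'$ satisfies $\|Q'\|\le2^{11}G$ and $\operatorname{tr}Q'\ge G\mathcal I/2$. Thus Lemma B.1 applies in $E$ with $K=2^{-12}\mathcal I$, and it gives the required measure.

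*Large eigenvalues contribute at least half.* In the unit ball of the span of their eigenvectors, choose a maximal set of points with
$$(x-x')^\top Q(x-x')\ge32G$$
for all distinct pairs. The ellipsoids of squared $Q$-radius $32G$ around these points cover that ball. By volume, the number of points is at least
$$\prod_{\Lambda_i\text{ large}}\Big(\frac{\Lambda_i}{32G}\Big)^{1/2}\ge\prod_{\Lambda_i\text{ large}}\Big(1+\frac{\Lambda_i}G\Big)^{1/4}\ge e^{\mathcal I/8}.$$
Keep $\lceil e^{\mathcal I/8}\rceil$ of them, chosen independently of the biases, and let $\mu$ be uniform on them.

For a pair $x,x'$ with midpoint $\bar x$, put
$$\Delta=\sum_j|a_j|\Big(\frac{\mathrm{ReLU}(z_j(x))+\mathrm{ReLU}(z_j(x'))}2-\mathrm{ReLU}(z_j(\bar x))\Big).$$
As a function of $b_j$, the bracket is a tent supported in $[-\|w_j\|,\|w_j\|]$. Its height is at most $\|w_j\|/2$, and its integral is $(w_j^\top(x-x'))^2/8$. Hence $\mathbb E\Delta\ge4G$.

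By (5) and the scalar Chernoff bound, $\Pr[\Delta\le2G]\le\exp(-\mathcal I-\log^2N)$. There are at most $2e^{\mathcal I/4}$ pairs. So with probability at least $1-1/N$, every pair has $\Delta>2G$.

If a convex $X$ contains a pair, it contains $\bar x$. Each chord is affine and dominates ReLU at both points, so $\operatorname{err}_X(\bar x)\ge\Delta>G$. Thus the sets in the lemma contain at most one point, and $\mu(X)\le e^{-\mathcal I/8}$. ∎

**Proof of Theorem 3.2.** With one hidden layer, subdomains are convex. Part (a) therefore follows from (11) and Lemma B.2.

For (b), apply Lemma B.2 to the ball of radius $\rho=(6\log d)^{-1/2}$. Rescaling replaces $Q$ by $\rho^2Q$ and preserves spreadness and (5). By (3), the new log-determinant is at least $\rho^2\mathcal I(G)$.

A coordinate of a uniform unit vector exceeds $s$ in absolute value with probability at most $2e^{-ds^2/2}$. So each point of $\rho B$ lies outside the random cube with probability at most $2d\,e^{-1/(2\rho^2)}=2/d^2$. By Markov's inequality, $\mu(\mathcal C)\ge1/2$ with probability at least $1-4/d^2$.

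For a verified subdomain $X$, the convex set $X\cap\rho B$ has error at most $G$ by (11). Its measure is therefore at most $\exp(1-c\rho^2\mathcal I(G))$. These sets must cover measure at least $1/2$, which proves (b). ∎

## C Proof of Theorem 4.1

We have $1-x_0\ge(1-x_0^2)/2$. Since $\theta_j\ge1/N$, we also have $x_j^2/2\ge\mathrm{ReLU}(x_j-\theta_j)/N$. Therefore
$$f(x)\ge\frac1N+\frac{1-\|x\|^2}2>0\quad\text{on }B.$$
The bias densities are at most $2$, so $\mathcal I(1/2)\le2\operatorname{tr}Q\le4$. Item 3 follows from Theorem 3.1.

**Item 1.** Evaluate the relaxation at $x=(1,0,\dots,0)$. At the root, its value is
$$\frac1N\Big(1-\sum_j\frac{1-\theta_j}2\Big),$$
which is at most $-1/5$ with probability $1-o(1)$. Replacing one chord by either linear piece raises this value by at most $1/N$. The point stays feasible because split constraints are ignored. Every verified leaf therefore has depth greater than $N/5$, and the binary tree has at least $2^{N/5}$ leaves.

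**Item 2.** Let $n=\lfloor\sqrt N\rfloor$ and $m=\lfloor n/60\rfloor$, with $N$ large. With probability $1-o(1)$, there is a set $J$ of $n$ neurons with $\theta_j\le3/\sqrt N$. For each $m$-element set $S\subseteq J$, let $x^S\in B$ have coordinates $2\theta_j$ on $S$ and zero elsewhere.

Consider a verified subdomain that contains some $x^S$. It imposes $x_j\ge\theta_j$ for $j\in J_+$ and $x_j\le\theta_j$ for $j\in J_-$. Necessarily $J_+\subseteq S$ and $J_-\cap S=\emptyset$. Put
$$J_0=J\setminus(J_+\cup J_-),\qquad s=\sum_{j\in J_+}\theta_j^2\le9m/N .$$

Let $y$ have $y_0=\sqrt{1-s}$, coordinates $y_j=\theta_j$ on $J_+$, and zeros elsewhere. It lies in the subdomain, and $f(y)\le1/N+s$.

For each $j\in J_0$, replacing $y_0$ by $0$ and $y_j$ by $\pm\sqrt{1-s}$ gives two more points of the subdomain. So the chord of neuron $j$ at $y$ is at least $(\sqrt{1-s}-\theta_j)/2\ge1/3$, even with exact bounds. Verification thus requires
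$$\frac{1+9m-|J_0|/3}N>0 .$$
It follows that $|J_+\cup J_0|<28m+3\le n/2$.

Every $S$ with $x^S$ in this subdomain is contained in $J_+\cup J_0$. The subdomain therefore contains at most a fraction $2^{-m}$ of the points $x^S$. A cover needs at least $2^m=2^{\Omega(\sqrt N)}$ subdomains. ∎
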